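# A Cube Law for the Value of Parameter Tuning in Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter-free learning automata (LA) avoid the pre-training that parameter-based schemes need. This paper determines how much is lost by not tuning and how quickly tuning wins it back. A scheme is judged by the exponent of its actual error probability per interaction, in the limit of high accuracy. The reference is a fully tuned scheme, which knows all reward probabilities up to their order. For $r$ actions with reward probabilities bounded away from zero and one, the best list of $m$ configurations falls short of this reference by a worst-case factor $\Theta(\max\{1,r/m^3\})$, for all $r$ and $m$. Hence order $r^{1/3}$ configurations are necessary and sufficient to come within a constant factor of full knowledge in every environment. For parameter-free schemes the factor is $(1+o(1))r/16$. The lower bounds assume neither a uniform error guarantee nor a fixed budget. We also give an explicit family of schemes that matches or improves on every other scheme.**

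***Index Terms*—Learning automaton, Parameter-free, Parameter tuning, Best-arm identification, Error exponent.**

## I. Introduction

A learning automaton (LA) tries actions in a random environment until it can name the one most likely to be rewarded [2]. Two numbers describe how well it does so.

- The *accuracy* is the probability that it names the right action.
- The *convergence rate* is the expected number of interactions it uses.

Estimator algorithms obtain good values of both through parameters fitted to each environment. The pursuit scheme of [3] has a resolution parameter, and the stochastic estimator scheme of [4] adds a perturbation factor. Parameter-free schemes [5], [6] use the same setting everywhere. Di *et al.* [1] proposed the efficient parameter-free automaton EPFLA and found it competitive with tuned schemes on five benchmarks. They also estimated the cost of tuning, which grows linearly with the number of perturbation factors tried. This leaves open what tuning can *gain*. Can some parameter-free scheme match every tuned one? If not, how much does a choice among $m$ configurations recover?

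The theory of best-arm identification does not settle these questions, because it holds one of the two numbers fixed across environments.

With *fixed confidence*, one nominal error bound must hold everywhere. The optimal convergence rate is then known asymptotically [7], [8]. For Gaussian rewards it was recently determined up to constants at every confidence level [9], [10]. A learner that knows the means up to order faces a problem of the type studied by Chernoff [11], and Simchowitz *et al.* [12] showed that it can be far faster at high confidence. But a nominal bound can greatly exceed the actual error, and most LA have no such bound.

With a *fixed budget*, the cost of not knowing the environment is studied in [13]–[15]. An LA, however, decides for itself when to stop.

In comparisons such as those of [1], both numbers vary with the environment. The closest precedent we know for this way of scoring is the work of Tchamkerten and Telatar on coding over an unknown channel [16]. We know of no earlier result on the worst-case value of tuning in this setting.

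Let $\rho(r,m)$ be the worst-case factor by which the best list of $m$ configurations falls short of full tuning (Definition 2). Our contributions are the following.

1) We construct schemes from a weighted separating function and prove that every scheme is dominated, in all environments at once, by one of them.
2) We prove the *cube law* $\rho(r,m)=\Theta(\max\{1,r/m^3\})$ for all $r\ge2$ and $m\ge1$.
3) We find the sharp price of being parameter-free: $\rho(r,1)=(1+o(1))\,r/16$ as $r\to\infty$.

Section II fixes the model, and Section III introduces the weighted schemes. Sections IV and V prove the cube law and the sharp constant. Section VI discusses their meaning and limits, and Section VII concludes.

## II. Background

### A. Learning automata

We consider stationary P-model environments with $r\ge2$ actions. In environment $c=(c_1,\dots,c_r)$, each selection of action $i$ is independently rewarded with probability $c_i$. Fix $\eta\in(0,1/2)$, and let $\mathcal C$ be the set of $c\in[\eta,1-\eta]^r$ with a unique largest entry. The benchmarks of [1] satisfy this with $\eta=0.1$.

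We write $c_{(1)}>c_{(2)}$ for the two largest entries and $\sigma(c)=c_{(1)}-c_{(2)}$. The set $\mathrm{Alt}(c)$ consists of the environments in $\mathcal C$ with a different optimal action. For a nonnegative vector $z$, put $|z|=\sum_i z_i$.

An LA is any randomized sequential rule for selecting actions, stopping and naming an action. Every LA is assumed *symmetric*: relabeling the environment relabels the law of its behavior in the same way. Shuffling the labels at the start makes any rule symmetric. The assumption prevents tuning from simply writing the answer into the automaton.

A *scheme* is a sequence $A=(A_L)_{L\ge1}$ of LA. The level $L$ trades speed for accuracy. Examples are EPFLA with threshold $e^{-L}$ and a pursuit automaton with resolution $L$. In environment $c$, let $\delta_L(c)$ be the probability that $A_L$ fails to name the optimal action. Let $T_{L,i}(c)$ be the expected number of selections of action $i$, and let $T_L(c)=\sum_iT_{L,i}(c)$.

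### B. Efficiency and tuning

**Definition 1** The *efficiency* of a scheme $A$ in $c$ is
$$E_A(c)=\liminf_{L\to\infty}\frac{\ln(1/\delta_L(c))}{T_L(c)}$$
if $\delta_L(c)\to0$, and is zero otherwise. The *fully tuned efficiency* is $E^*(c)=\sup_AE_A(c)$.

The scheme in this supremum may depend on $c$ in any way that respects symmetry.

**Definition 2** The *price* of having only $m$ configurations is
$$\rho(r,m)=\inf_{A^1,\dots,A^m}\ \sup_{c\in\mathcal C}\ \frac{E^*(c)}{\max_{j\le m}E_{A^j}(c)}.$$

Thus the designer fixes $m$ arbitrary schemes, and tuning picks the best one for each environment, without cost or error. The case $m=1$ is parameter-free. A stochastic estimator scheme with thirty candidate perturbation factors, as in [1], is a list with $m=30$. Clearly $\rho(r,m)\ge1$.

### C. Relative entropy

Let $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. By Taylor's theorem,
$$d(p,q)=\frac{(p-q)^2}{2\xi(1-\xi)}\quad\text{for some $\xi$ between $p$ and $q$.}\tag{1}$$
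With $\kappa=1/(4\eta(1-\eta))$, this gives
$$2(p-q)^2\le d(p,q)\le2\kappa(p-q)^2\tag{2}$$
on $[\eta,1-\eta]$. The left inequality holds on all of $[0,1]$.

Suppose $y\in[0,1]^r$ has a unique optimal action and $c$ has a different one. The differences $|y_i-c_i|$ at these two actions add up to at least $\sigma(y)$, so
$$\sum_id(y_i,c_i)\ge\sigma(y)^2.\tag{3}$$
We also put $\bar d(x)=\max\{d(x_{(1)},x_{(2)}),\,d(x_{(2)},x_{(1)})\}$.

The change-of-measure inequality [7, Lemma 1] states the following. If an LA stops almost surely in $x$ and in $c$, then $\sum_iT_{L,i}(x)d(x_i,c_i)\ge d(\Pr_x(F),\Pr_c(F))$ for every event $F$ determined at stopping. Take $c\in\mathrm{Alt}(x)$, and let $F$ be the event that the optimal action of $x$ is named. Since $d(p,q)\ge p\ln(1/q)-\ln2$,
$$\sum_iT_{L,i}(x)\,d(x_i,c_i)\ge(1-\delta_L(x))\ln\frac1{\delta_L(c)}-\ln2.\tag{4}$$

## III. A Complete Family of Learning Automata

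### A. The weighted separating function

A *weight* is a bounded function $\varphi:\mathcal C\to[0,\infty)$ that is invariant under relabeling. It specifies the error exponent demanded in each environment.

**Definition 3** A vector $z\ge0$ is *feasible* for $x\in\mathcal C$ if
$$\sum_iz_i\,d(x_i,c_i)\ge\varphi(c)\quad\text{for all }c\in\mathrm{Alt}(x).$$
Let $V_\varphi(x)$ be the infimum of $|z|$ over feasible vectors. It is finite by (3). Given selection counts $Z_i$ and maximum likelihood (ML) estimates $\bar e_i$, the *weighted separating function* of action $a$ is
$$\mathrm{SF}_a=\inf\Big\{\sum_iZ_i\,d(\bar e_i,c_i)-L\varphi(c)\ :\ c\in\mathcal C,\ a\text{ is not optimal in }c\Big\}.$$

**Remark 1.** *The name is borrowed from [1], where the statistic is different. For constant $\varphi$, Definition 3 gives the likelihood ratio statistic and the allocation problem of [8], [11]. Shifting likelihoods by parameter-dependent exponents is an idea from competitive minimax testing [17].*

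Algorithm 1 defines the scheme $W_\varphi$.

**Algorithm 1** The scheme $W_\varphi$ at level $L$

1. Shuffle the labels. Select every action $\lceil\sqrt L\rceil$ times. Let $y$ be the vector of ML estimates, clipped to $[\eta,1-\eta]$.
2. If $y\in\mathcal C$ and $V_\varphi(y)\le L$, take $z$ feasible for $y$ with $|z|\le V_\varphi(y)+1/L$. Otherwise take $z=0$.
3. For rounds $\ell=1,2,\dots$:
   - Put $Z_i=\lceil Lz_i+L^{9/10}\rceil$ if $\ell=1$, and $Z_i=2^\ell L$ otherwise.
   - Select each action $i$ exactly $Z_i$ times, and compute $\bar e_i$ from this round alone.
   - If some $a$ has $\mathrm{SF}_a\ge\sqrt L+\ell+\sum_i\ln(Z_i+1)$, output such an $a$.

### B. Properties of the weighted schemes

**Lemma 1.** *In every $x\in\mathcal C$, the scheme $W_\varphi$ stops almost surely, and $\limsup_LT_L(x)/L\le V_\varphi(x)$.*

*Proof.* Implied constants may depend on $x,\varphi,r,\eta$. Write $\sigma=\sigma(x)$.

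Suppose that in a round $\ell\ge2$ all estimates are within $\sigma/4$ of $x$. By (3), the optimal action has $\mathrm{SF}_a\ge2^\ell L\sigma^2/4-L\sup\varphi$. For $\ell$ above a constant independent of $L$, this passes the test. For such $\ell$, Hoeffding's inequality also makes the estimates this accurate with probability at least $3/4$. Hence the scheme stops almost surely, and the rounds $\ell\ge2$, if reached, cost $O(L)$ in expectation.

Let $G$ be the event that all estimates in Step 1 and in round 1 are within $L^{-1/5}$ of $x$. Its complement has probability at most $4r\exp(-2L^{1/10})$. Round 1 always costs $O(L^2)$, so the complement contributes $o(L)$ to $T_L(x)$.

On $G$, for large $L$, we have $\mathrm{Alt}(y)=\mathrm{Alt}(x)$ and $\sigma(y)\ge\sigma/2$. The functions $d(\cdot,q)$ with $q\in[\eta,1-\eta]$ are uniformly Lipschitz near $[\eta,1-\eta]$. By (3), a nearly optimal vector for $x$ therefore becomes feasible for $y$ when $O(L^{-1/5})$ is added to each entry. Thus Step 2 chooses a feasible $z$ with $|z|\le V_\varphi(x)+o(1)$. Uniformly in $c\in\mathrm{Alt}(x)$, round 1 then gives
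$$\sum_iZ_i\,d(\bar e_i,c_i)\ge\sum_iZ_i\,d(y_i,c_i)-O(L^{4/5})\ge L\varphi(c)+\tfrac14L^{9/10}\sigma^2-O(L^{4/5}).$$
For large $L$ the scheme therefore stops in round 1, after at most $LV_\varphi(x)+o(L)$ interactions. □

**Lemma 2.** *For all $c\in\mathcal C$ and all $L$, the scheme $W_\varphi$ has $\delta_L(c)\le\exp(-L\varphi(c)-\sqrt L)$.*

*Proof.* Condition on the counts of round $\ell$. The vector $\bar e$ has $\prod_i(Z_i+1)$ possible values, each of probability at most $\exp(-\sum_iZ_id(\bar e_i,c_i))$. If a wrong action is output, then $c$ itself is admissible in the infimum defining $\mathrm{SF}_a$. So a wrong output in round $\ell$ has probability at most $\exp(-L\varphi(c)-\sqrt L-\ell)$. Sum over $\ell$. □

In particular, every $W_\varphi$ is $\epsilon$-optimal, uniformly over $\mathcal C$.

**Theorem 1.**

*(a) For every weight $\varphi$, we have $E_{W_\varphi}(x)\ge\varphi(x)/V_\varphi(x)$ wherever $\varphi(x)>0$.*

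*(b) Every scheme $A$ has $E_A\le\bar d$. Moreover, there is a weight $\varphi$ with the following property. Whenever $E_A(x)>0$, we have $\varphi(x)>0$, and some $z$ feasible for $x$ satisfies*
$$|z|\le\varphi(x)/E_A(x),\qquad z_i=z_j\ \text{ if }x_i=x_j.$$
*Consequently $E_{W_\varphi}\ge E_A$ on all of $\mathcal C$.*

*Proof.* Part (a) combines Lemmas 1 and 2.

For (b), let $\mathcal D=\{x:E_A(x)>0\}$, which we may assume nonempty. Put $\Lambda_L=\ln(1/\delta_L)$. At each point of $\mathcal D$, we have $\Lambda_L\to\infty$, and $T_L$ is eventually finite. For $x\in\mathcal D$ and $c\in\mathcal D\cap\mathrm{Alt}(x)$, (4) gives
$$\sum_iT_{L,i}(x)\,d(x_i,c_i)\ge(1-o(1))\Lambda_L(c).\tag{5}$$
Let $c$ be $x$ with its two largest entries exchanged. Then $\Lambda_L(c)=\Lambda_L(x)$ by symmetry, so $E_A(x)\le\bar d(x)$.

For arbitrary $x,c\in\mathcal D$, some relabeling of $c$ lies in $\mathrm{Alt}(x)$. Since $d\le2\kappa$, (5) yields
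$$\limsup_L\Lambda_L(c)/\Lambda_L(x)\le2\kappa/E_A(x).\tag{6}$$
Fix $x^0\in\mathcal D$. Taking all limits along one nonprincipal ultrafilter on the levels, define on $\mathcal D$
$$\varphi(c)=\lim\frac{\Lambda_L(c)}{\Lambda_L(x^0)},\qquad z_i(x)=\lim\frac{T_{L,i}(x)}{\Lambda_L(x^0)}.$$
Put $\varphi=0$ elsewhere. By (6), $E_A(c)/(2\kappa)\le\varphi(c)\le2\kappa/E_A(x^0)$ on $\mathcal D$. Feasibility of $z(x)$ follows from (5), and the bound on $|z(x)|$ from Definition 1. The invariance properties of $\varphi$ and $z$ come from the symmetry of $A$. □

**Corollary 1.** $2\sigma(x)^2\le d(x_{(1)},x_{(2)})\le E^*(x)\le\bar d(x)\le2\kappa\sigma(x)^2$.

*Proof.* Only the second inequality remains. Let $\varphi$ be the indicator of the relabelings of $x$. The vector that puts $1/d(x_{(1)},x_{(2)})$ on the optimal action and zero elsewhere is feasible for $x$. □

These bounds also follow from Chernoff's theory [11]. The next corollary is the source of all our upper bounds on $\rho$.

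**Corollary 2.** *Let $\varphi$ be a weight, let $\mathcal D=\{\varphi>0\}$, and let $K,R>0$. Suppose each $x\in\mathcal D$ has a vector $w\ge0$ with $|w|\le R$ and*
$$\sum_iw_i\,d(x_i,c_i)\ge K\,\bar d(x)\,\frac{\varphi(c)}{\varphi(x)}\quad\text{for all }c\in\mathcal D\cap\mathrm{Alt}(x).$$
*Then $E^*/E_{W_\varphi}\le R/K$ on $\mathcal D$.*

*Proof.* The vector $\varphi(x)w/(K\bar d(x))$ is feasible for $x$. Apply Theorem 1(a) and Corollary 1. □

## IV. Proof of the Cube Law

We prove three lemmas and then the theorem. The first is the lower bound. The other two construct the configurations.

### A. A ladder of environments

We lift actions out of a large pool one at a time, each to a new record height. A scheme cannot watch any one member of the pool closely, so each lift is hard to detect. With $m$ configurations, two environments served by the same configuration are about $m$ lifts apart. Each lift will have height about $m$ times the gap. The squared distance between the two environments is thus of order $m\cdot m^2$ squared gaps.

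**Lemma 3.** *For every integer $k\ge1$ with $mk<r$,*
$$\rho(r,m)\ge\frac{(r-mk)^{k/(k+1)}}{16\,m^3}.$$

*Proof.* Take $m$ schemes whose worst-case ratio $\rho$ is finite. Put $\beta=1+1/m$ and let $t>0$ be small. For $j=1,\dots,mk+1$ define
$$x^j_i=\tfrac12+t\beta^i\quad(i\le j),\qquad x^j_i=\tfrac12\quad(i>j).$$
Action $j$ is optimal in $x^j$, and $\sigma(x^j)\ge t\beta^j/(m+1)$. By (1), all entries of these vectors satisfy $d(p,q)\le2\kappa_t(p-q)^2$, where $\kappa_t\to1$ as $t\to0$.

By the pigeonhole principle, one scheme has efficiency at least $E^*/\rho$ at $k+1$ of these environments, with indices $j_0<\dots<j_k$. Apply Theorem 1(b) to that scheme. With Corollary 1, each of these $x^j$ has $\varphi(x^j)>0$ and a feasible vector $z$ with
$$|z|\le\frac{\rho\,(m+1)^2\,\varphi(x^j)}{2t^2\beta^{2j}}.\tag{7}$$

Let $j=j_{s-1}$ and $g_s=j_s-j_{s-1}$. In $x^j$ at least $r-mk$ actions have reward probability $1/2$, so each of them has $z_i\le|z|/(r-mk)$. The environment $x^{j_s}$ differs from $x^j$ only at $g_s$ of these actions, each time by at most $t\beta^{j_s}$. Feasibility and (7) give
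$$\frac{\varphi(x^{j_s})}{\varphi(x^{j_{s-1}})}\le\rho\kappa_t(m+1)^2\,\frac{g_s\beta^{2g_s}}{r-mk}.$$

Every entry of $x^{j_0}$ is within $t\beta^{j_k}$ of the corresponding entry of $x^{j_k}$. Feasibility for $x^{j_k}$ therefore gives
$$\frac{\varphi(x^{j_0})}{\varphi(x^{j_k})}\le\rho\kappa_t(m+1)^2.$$

Multiply these $k+1$ inequalities, so that the values of $\varphi$ cancel. Since $\sum_sg_s\le mk$, the inequality of arithmetic and geometric means gives $\prod_sg_s\beta^{2g_s}\le(m\beta^{2m})^k$. Hence
$$(r-mk)^k\le\big(\rho\kappa_t(m+1)^2\,m\beta^{2m}\big)^{k+1}.$$
Finally $(m+1)^2m\beta^{2m}=m^3(1+1/m)^{2m+2}\le16m^3$. Let $t\to0$. □

### B. Coloring the environments

For the upper bound we color the environments and give each color its own configuration. Environments of the same color with different optimal actions must be easy to tell apart.

If the leading action is watched closely, a change that is hard to detect must leave it in place and put another action above it. The color registers this in one of two ways. It records either the height of the top, over a range of about $U$ gaps, or the number of actions in that range, which is about $N$. The cheaper record has order $\min\{U,N\}$ values. Rebuilding the whole range at a higher position takes squared distance of order $NU^2$, and $\min\{U,N\}^3\le NU^2$.

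We now give the definition. Fix a power of two $Q$ with $2\le Q\le r$. For $y>0$, let $[y]$ be the largest number $2^j\le y$ with $j\in\mathbb Z$. Given $x\in\mathcal C$, number the actions so that $x_1>x_2\ge\dots\ge x_r$. Put
$$\Delta_i=x_1-x_i,\qquad h=[\sigma(x)].$$
Let $n$ be the least of $2,4,8,\dots$ with $n\Delta_n^2\ge Qh^2$. Then $n\le Q$.

If $n\le16$, give $x$ the *blank* color and set $\nu=1$. Otherwise put
$$U=[\Delta_{n/4}/h],\qquad\nu=\#\{i:\Delta_i<Uh/2\},\qquad N=[\nu],\qquad Y=\frac{Q}{NU^2}.$$
Here $U\ge1$ and $1\le N\le\nu<n/4$. Minimality of $n$ gives $U^2h^2\le\Delta_{n/2}^2<2Qh^2/n$. Therefore
$$4N<n<2NY,\qquad Y>2,\qquad\Delta_{n/2}<\sqrt Y\,Uh.\tag{8}$$

The color of $x$ consists of the triple $(n,U,N)$, the residue of $\log_2h$ modulo $\lceil\log_2(5\sqrt Y)\rceil$, and one of the following records.

*1) Dense case, $U\le N$:* record $\lfloor2x_1/h\rfloor$ modulo $4U+1$.

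*2) Sparse case, $U>N$:* let $\mu$ be the largest $i\le\nu$ with $\Delta_i\le i^{3/4}h$. It exists because $\Delta_1=0$. Put
$$M=[\mu],\qquad g=Uh/4,\qquad b=\lfloor x_1/g\rfloor,$$
$$\psi(y)=\min\{1,\max\{0,\,y/g-b+1\}\},\qquad f=\sum_i\psi(x_i).$$
Record the four numbers
$$M,\qquad b\bmod9,\qquad\lfloor2x_1/h\rfloor\bmod\big(\lceil8M^{3/4}\rceil+1\big),\qquad\lfloor2f/M\rfloor.$$
For $i>\nu$ we have $x_i\le x_1-2g<(b-1)g$, so
$$\psi(x_i)=0\quad\text{for }i>\nu.\tag{9}$$

The color depends only on the sorted vector, so it is invariant under relabeling. In all cases, attach to $x$ the vector
$$w_i=1+Q\Big(i^{-3/2}+\frac{\mathbf 1\{i\le n\}}n+\frac{\mathbf 1\{i\le\nu\}}\nu\Big).\tag{10}$$
It satisfies $|w|\le r+5Q\le6r$.

**Lemma 4.** *There are at most $C_0Q^{1/3}$ colors, where $C_0$ is an absolute constant.*

*Proof.* Fix $(U,N)$. By (8), there are $O(\log^2Y)$ choices for $n$ and the residue of $\log_2h$. The dense record has $O(U)$ values. In the sparse case, $f<2N$ by (9), and $M\le N$. For each $M$ the record has $O(M^{3/4}\cdot N/M)$ values, and the sum over powers of two $M$ is $O(N)$. So $(U,N)$ accounts for $O(\min\{U,N\}\log^2Y)$ colors.

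Write $Y=2^p$ and $U/N=2^q$, with integers $p\ge2$ and $q$. The pair $(p,q)$ determines $(U,N)$, and
$$\min\{U,N\}\le(NU^2)^{1/3}2^{-|q|/3}=Q^{1/3}\,2^{-p/3}\,2^{-|q|/3}.$$
The series $\sum_{p,q}p^2\,2^{-p/3}2^{-|q|/3}$ converges. □

**Lemma 5.** *If $c\in\mathrm{Alt}(x)$ has the same color as $x$, then*
$$\sum_iw_i(c_i-x_i)^2\ge Q\,\sigma(x)^2/1024.$$

*Proof.* Actions are numbered by their rank in $x$. Primes mark quantities computed from $c$ with its own ranking. In particular, $\Delta'_i$ is the $i$-th smallest gap in $c$. Put $u_i=c_i-x_i$. Since $\sigma(x)<2h$, it suffices to derive a contradiction from
$$\sum_iw_iu_i^2<Qh^2/256.\tag{11}$$

*Step 1: few actions move.* From (10), (11) and the Cauchy–Schwarz inequality,
$$|u_i|<i^{3/4}h/16\ \text{ for all }i,\qquad\sum_{i\le\nu}|u_i|<\nu h/16.\tag{12}$$
Call an action $i\ge2$ *displaced* if $|u_i|>\Delta_i/4$. A displaced action has $w_iu_i^2>Qh^2/(16n)$. For $i\le n$ this follows from $\Delta_i\ge h$ and $w_i\ge Q/n$. For $i>n$ it follows from $\Delta_i^2\ge Qh^2/n$. So fewer than $n/16$ actions are displaced.

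Let $J=\max_ic_i-x_1$ be the rise of the top. Action 1 is not optimal in $c$, so
$$J\ge u_1+\sigma(c)>h'-h/16.\tag{13}$$
The optimal action $j$ of $c$ has $u_j=J+\Delta_j>\Delta_j/4$, so it is displaced. Hence $n>16$ and the common color is not blank. Thus $x$ and $c$ share $n,U,N,Y$.

The gap in $c$ of an undisplaced action $i\ge2$ lies between $J+\frac34\Delta_i$ and $J+\frac54\Delta_i$. This has three consequences.

- Fewer than $n/16+1\le n/4$ actions have gap at most $J$ in $c$.
- At least $n/2-1-n/16\ge n/4$ actions have gap at most $J+\frac54\Delta_{n/2}$ in $c$.
- By (13), every undisplaced $i\ge n/4$ has gap at least $\frac12\Delta_{n/4}$ in $c$. So fewer than $n/2$ actions have a smaller gap.

Therefore
$$J<\Delta'_{n/4}\le J+\tfrac54\Delta_{n/2},\qquad\Delta'_{n/2}\ge\tfrac12\Delta_{n/4}.\tag{14}$$

*Step 2: the scales agree.* By (8) applied to $c$, and by (14), $\sqrt Y\,Uh'>Uh/2$. Thus $h'/h>1/(2\sqrt Y)$.

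Suppose $h'/h\ge5\sqrt Y$. Then (8) and (14) give
$$J\ge Uh'-\tfrac54\sqrt Y\,Uh\ge\tfrac34Uh'.$$
At least $N$ actions have gap below $Uh'/2$ in $c$, and each of them has $u_i>Uh'/4$. So $\sum_iu_i^2>NU^2h'^2/16\ge25Qh^2/16$, which contradicts (11).

Hence $|\log_2(h'/h)|<\log_2(5\sqrt Y)$. The recorded residues agree, so $h'=h$. Now (13) and (14) give
$$h/2<J<2Uh.\tag{15}$$

*Step 3: the dense case.* By (15), the integer $\lfloor2x_1/h\rfloor$ increases by one of $1,\dots,4U$ on passing from $x$ to $c$. Its residue modulo $4U+1$ changes, a contradiction.

*Step 4: the sparse case.* By (15), $0<J<8g$, so $0\le b'-b\le8$. The residues modulo 9 agree, so $b'=b$, and both environments use the same function $\psi$.

The integer $\lfloor2x_1/h\rfloor$ increases while keeping its residue. It therefore increases by at least $\lceil8M^{3/4}\rceil+1$, which gives $J>4M^{3/4}h$.

Let $i$ be one of the $M$ best actions of $c$. Its gap in $c$ is at most $\Delta'_{\mu'}\le\mu'^{\,3/4}h<2M^{3/4}h$. Consequently
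$$u_i>\Delta_i+2M^{3/4}h.$$
If $i\le\mu$, then $2M^{3/4}>i^{3/4}$. If $\mu<i\le\nu$, then $\Delta_i>i^{3/4}h$. Either case contradicts (12), so $i>\nu$. Thus $\psi(x_i)=0$ by (9), while $\psi(c_i)=1$ because $c_i>x_1\ge bg$.

These $M$ actions add $M$ to $f$. By (9), no action $i>\nu$ can reduce $f$. Since $\psi$ is $(1/g)$-Lipschitz, (12) shows that the actions $i\le\nu$ reduce it by at most
$$\frac{\nu h}{16g}=\frac{\nu}{4U}<\frac12.$$
So $f'-f\ge M/2$, and $\lfloor2f/M\rfloor$ changes. This is again a contradiction. □

**Theorem 2.** *There is an absolute constant $C$ such that, for all $r\ge2$ and $m\ge1$,*
$$\max\Big\{1,\frac r{50\,m^3}\Big\}\ \le\ \rho(r,m)\ \le\ C\kappa\,\max\Big\{1,\frac r{m^3}\Big\}.$$

*Proof.* For the lower bound we may assume $r>50m^3$. Take $k=\lfloor r/(2m)\rfloor$ in Lemma 3. Then $r-mk\ge r/2$, and
$$\frac{\ln r}{k+1}\le\frac{2m\ln r}r\le\frac2{50^{1/3}}\cdot\frac{\ln r}{r^{2/3}}<\frac13.$$
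So $\rho(r,m)\ge e^{-1/3}r/(32m^3)\ge r/(50m^3)$.

For the upper bound, first suppose $(m/C_0)^3\ge2$, and take $Q=[\min\{r,(m/C_0)^3\}]$. By Lemma 4 there are at most $m$ colors. For each color use $W_\varphi$, with $\varphi$ the indicator of that color. By Lemma 5 and (2), Corollary 2 applies with $R=6r$ and $K=Q/(1024\kappa)$. Hence $\rho(r,m)\le6144\,\kappa r/Q$, which has the required form.

If $(m/C_0)^3<2$, use the single weight $\varphi\equiv1$ and $w_i=1$. By (3) and Corollary 2, $\rho(r,m)\le2\kappa r\le4C_0^3\kappa r/m^3$. □

## V. The Sharp Price of Being Parameter-Free

For $m=1$, the ladder of Lemma 3 doubles its height at each step. We show that this is asymptotically the worst case, by constructing a weight that balances every possible step.

Put $v_0=1/(4\sqrt\kappa)$, $\alpha=3/(\eta v_0)$ and $B=4e^\alpha/v_0^2$. Fix $\gamma\in(0,1/12)$, let $k=\lceil16\kappa B/\gamma^2\rceil$, and assume $r\ge k$. Number the actions of $x$ in decreasing order and define
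$$a=\frac1k\sum_{i\le k}x_i,\qquad D=x_1-a,\qquad v=\frac{\sigma(x)}D,\qquad\varphi(x)=\max\{v,v_0\}^2e^{-\alpha D}.$$
Since $\sigma(x)/2\le D\le1$, the function $\varphi$ is a positive weight, and any two of its values have ratio at most $B$. Let $w_i=k$ for $i\le k$ and $w_i=1$ otherwise.

**Lemma 6.** *For all $x\in\mathcal C$ and $c\in\mathrm{Alt}(x)$,*
$$\Gamma:=\frac{\sum_iw_i\,d(x_i,c_i)}{\bar d(x)}\ \ge\ 16(1-6\gamma)^2e^{-4\gamma\alpha}\,\frac{\varphi(c)}{\varphi(x)}.$$

*Proof.* Write $\sigma=\sigma(x)$, and let primes refer to $c$. The claim is immediate if $\Gamma\ge16B$. Otherwise (2) gives
$$\sum_iw_i(c_i-x_i)^2<16\kappa B\sigma^2\le k\gamma^2\sigma^2.$$
So $|c_i-x_i|<\gamma\sigma$ for $i\le k$. The mean of the $k$ largest entries is the maximum of the means over all $k$-element sets. It is therefore $k^{-1/2}$-Lipschitz in the Euclidean norm, and $|a'-a|<\gamma\sigma$.

None of the actions $2,\dots,k$ can overtake action 1. The optimal action $j$ of $c$ thus has $j>k$ and $x_j\le a$. Using $\sigma\le2D$,
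$$0<\sigma'\le c_j-c_1<D'-D+2\gamma\sigma\le D'-(1-4\gamma)D.\tag{16}$$
Put $\zeta=D'/((1-4\gamma)D)$ and $H=c_j-a$. Then $\zeta>1$, and
$$v'<1-\frac1\zeta\le\frac\zeta4,\qquad H>D'-2\gamma D\ge(1-6\gamma)\zeta D.\tag{17}$$
Since $x_j\le a<c_j$, we also have $\Gamma\ge d(a,c_j)/\bar d(x)$.

Suppose $v'\le v_0$. By (2) and (17),
$$\Gamma\ge\frac{H^2}{\kappa\sigma^2}\ge16(1-6\gamma)^2\,\frac{v_0^2}{v^2}.$$
By (16), $D'-D>-4\gamma$. So $\varphi(c)/\varphi(x)\le e^{4\gamma\alpha}v_0^2/v^2$, and the claim follows.

Suppose $v'>v_0$. We have $D<\frac32D'$, $x_2\ge a-D$ and $H<D'+2\gamma D<\frac32D'$. Hence $a,x_1,x_2,c_j$ lie in an interval of length $3D'$. The function $\ln(\xi(1-\xi))$ is $(1/\eta)$-Lipschitz on $[\eta,1-\eta]$, so (1) and (17) give
$$\Gamma\ge e^{-3D'/\eta}\,\frac{H^2}{\sigma^2}\ge16(1-6\gamma)^2e^{-3D'/\eta}\,\frac{v'^2}{v^2}.$$
By (16),
$$\alpha(D'-D)>\alpha v_0D'-4\gamma\alpha=3D'/\eta-4\gamma\alpha.$$
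So $\varphi(c)/\varphi(x)\le e^{4\gamma\alpha-3D'/\eta}\,v'^2/v^2$, and the claim follows again. □

**Theorem 3.** *For every $\eta\in(0,1/2)$,*
$$\lim_{r\to\infty}\frac{\rho(r,1)}r=\frac1{16}.$$

*Proof.* Lemma 3, with its integer parameter equal to $\lfloor\sqrt r\rfloor$, gives the lower bound. Lemma 6 and Corollary 2 give
$$\rho(r,1)\le\frac{(r+k^2)\,e^{4\gamma\alpha}}{16(1-6\gamma)^2}.$$
Here $k$ does not depend on $r$, and $\alpha$ does not depend on $\gamma$. Let $r\to\infty$ and then $\gamma\to0$. □

## VI. Discussion

Theorems 2 and 3 have three consequences for the design of LA.

- *Tuning has real value.* For large $r$, every parameter-free scheme is at least about $r/16$ times less efficient than a tuned scheme in some environment. This holds for EPFLA and for any successor.
- *A little tuning captures nearly all of that value.* Order $r^{1/3}$ configurations, or $\frac13\log_2r+O(1)$ bits about the environment, bring the price down to a constant, however small the gaps are. The cost of trying configurations is linear in their number, while the gain is cubic.
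- *The gain requires prior knowledge.* If the interactions and the failures of pre-training are counted, then pre-training and training together form a single scheme. The bound for $m=1$ then applies.

The results also have limits. They concern the worst environment and the limit of high accuracy. At moderate accuracy even a fully tuned LA must pay to search for the optimal action [12], so the advantage of tuning can be much smaller. At $r=10$, Lemma 3 gives nothing, and there is no conflict with the experiments of [1].

The constant $C$ is large, and we make no claim about the computing time of Algorithm 1. The lower bounds use only reward probabilities near $1/2$, so they hold for unrestricted P-model environments. The upper bounds use $\eta>0$.

## VII. Conclusion

We determined the worst-case value of tuning a learning automaton when performance is measured by actual accuracy and convergence rate. Without tuning, the loss relative to full knowledge is asymptotically $r/16$. With $m$ configurations it is of order $\max\{1,r/m^3\}$. Schemes built on a weighted separating function attain both bounds and dominate all other schemes. It remains open to find the sharp constants for $m\ge2$, the corresponding law at fixed accuracy, and configurations that attain the cube law with little computation per interaction.
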